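\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}

\title{The Price of Height in Information-theoretic Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pan, Zheng and Fan \cite{PZF} proposed to cluster a graph by minimizing its structural entropy over cluster trees of a small height $k$. We determine how much this restriction can cost. Let $\HH^{(k)}$ be the optimum at height at most $k$ and $\HH$ the unrestricted optimum. We prove that every weighted graph satisfies $(\HH^{(k)})^k\le 2^{k-1}k!\,\HH^{k-1}\HH^{(1)}$, and that the constant is best possible for every $k$. We also determine the worst ratio $\HH^{(k)}/\HH$ on graphs with at most $n$ vertices, up to absolute constants, for all $n$ and $k$, with and without weights. To guarantee a fixed ratio $\rho>1$, unweighted graphs need $\Theta(\log\log n)$ levels, and we find the leading constant. Weighted graphs need $(\log n)^{1/\lfloor(\rho+1)/2\rfloor+o(1)}$ levels when $\rho$ is not an odd integer. Finally, we give weighted trees on which the algorithm $k$-HCSE of \cite{PZF} is a factor $\Omega(\log n/\log\log n)$ above $\HH$ for every $k\le\log n$.
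\end{abstract}

\section{Introduction}

A hierarchical clustering of a graph is described by a cluster tree, whose leaves are the vertices and whose internal nodes are nested clusters. Dasgupta \cite{Das} turned the choice of this tree into an optimization problem by charging each edge the size of the smallest cluster that contains it. Cohen-Addad et al.\ \cite{CKMM} studied a family of such objectives axiomatically.

An objective of a different origin is the structural entropy of Li and Pan \cite{LP}, which measures the code length of one step of a random walk. They defined it for every height of the tree and estimated it for several families of graphs. Pan, Zheng and Fan \cite{PZF} showed that minimizing it amounts to minimizing Dasgupta's cost with the size of a cluster replaced by the logarithm of its volume. They argued that a useful hierarchy has few levels, and designed the algorithm HCSE to build such hierarchies. The conference version \cite{UAI} adds constant-factor approximations of the combinatorial cost for expander-like and well-clustered graphs.

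However, limiting the height raises the optimum, and no algorithm can recover this loss. Hierarchies of limited depth are among the directions left open in \cite{PZF}. We know of no earlier general bound on the loss beyond the immediate factor $\log n$. The price of hierarchy studied by Arutyunova and R\"oglin \cite{AR} is a question of a similar kind, but it compares nested metric clusterings with unrelated flat ones and does not limit the height.

In this paper, we determine this \emph{price of height}. We prove an interpolation inequality, with the optimal constant, that bounds the $k$-level optimum by the $1$-level and the unrestricted ones. For fixed $k$ the price is of order $(\log n)^{1/k}$. When $k$ grows, weights change the answer. With $\lceil\log\log n\rceil$ levels the price is bounded for unweighted graphs, but is $\Theta(\log\log n)$ for weighted ones. For weighted graphs and $k=\lceil(\log n)^\gamma\rceil$ it forms a staircase: its limit is $1$ for $\gamma>1$, $3$ for $1/2<\gamma<1$, $5$ for $1/3<\gamma<1/2$, and so on. The extremal graphs also show that HCSE can lose much more than the height limit forces.

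Two of our tools are borrowed. The binomial pattern of Section \ref{sec:alg} underlies the binomial transform of Bentley and Saxe \cite{BS} and Griewank's checkpointing \cite{Gri}. Rounding to a randomly shifted geometric sequence is standard, for example in online bidding \cite{CKNY}. Our contribution is to reduce cluster trees to these one-dimensional problems and to construct graphs on which the reductions are tight.

Section \ref{sec:price} gives the definitions and the theorems. Section \ref{sec:alg} proves the upper bounds for weighted graphs, and Section \ref{sec:lower} proves the matching lower bounds and analyzes HCSE. Section \ref{sec:concl} lists remaining questions. Unweighted graphs are treated in Appendix \ref{app}.

\section{The price of height}\label{sec:price}

In this section, we recall structural entropy and state our results.

\subsection{Notations}

A graph $G=(V,E,w)$ is undirected, has positive weights, and has no loops, parallel edges or isolated vertices. It is \emph{unweighted} if all weights are $1$. We write $d_v$ for the weighted degree, $\vol(S)=\sum_{v\in S}d_v$, and $g_S$ for the weight of the edges leaving $S$. The symbol $\E_e$ denotes the average over an edge $e=(u,v)$ drawn proportionally to its weight. A uniformly chosen end-point of $e$ then has distribution $d_v/\vol(V)$. The base of $\log$ is $2$, and $L=\log n$ throughout.

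A cluster tree is a rooted tree with leaf set $V$. We identify a node with the set of leaves below it. The parent of $\alpha$ is $\alpha^-$, and $u\vee v$ is the least common ancestor (LCA) of $u$ and $v$. A tree of height at most $k$ can be given by partitions $Q_0,\dots,Q_k$ of $V$, each refining the next, where $Q_0$ consists of singletons and $Q_k=\{V\}$. Conversely, the distinct parts of any such sequence form a tree of height at most $k$.

\subsection{Structural entropy of limited height}

The structural entropy of $G$ on $T$ is
\begin{equation}\label{eq:def}
\HH^T(G)=\sum_{\alpha\ne V}\frac{g_\alpha}{\vol(V)}\log\frac{\vol(\alpha^-)}{\vol(\alpha)}.
\end{equation}
Telescoping along the paths from $u$ and $v$ to $u\vee v$, as in \cite[Theorem 2.1]{PZF}, gives
\begin{equation}\label{eq:edge}
\HH^T(G)=\E_e\,\ell_T(e),\qquad \ell_T(u,v)=\log\frac{\vol(u\vee v)}{\sqrt{d_ud_v}}\ge1.
\end{equation}
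We call $\ell_T(e)$ the \emph{cost} of $e$. Let $\HH(G)$ be the minimum of $\HH^T(G)$ over all trees, and $\HH^{(k)}(G)$ the minimum over trees of height at most $k$. We omit $G$ when it is clear. Since $\HH^{(1)}$ is the Shannon entropy of $d_v/\vol(V)$, every graph with at most $n$ vertices satisfies
\[1\le\HH\le\HH^{(k)}\le\HH^{(1)}\le\log n.\]
The \emph{price of height} $P_k(n)$ is the supremum of $\HH^{(k)}/\HH$ over these graphs. We write $U_k(n)$ for the same supremum over unweighted graphs.

\subsection{Sharp bounds on the price}

\begin{theorem}\label{thm:ineq}
For every weighted graph $G$ and every $k\ge1$,
\[\HH^{(k)}(G)^k\le 2^{k-1}k!\cdot\HH(G)^{k-1}\cdot\HH^{(1)}(G).\]
For every $k$, the constant $2^{k-1}k!$ is best possible, even when $G$ is a weighted tree.
\end{theorem}

For instance, the best flat partition satisfies $\HH^{(2)}\le2\sqrt{\HH\cdot\HH^{(1)}}$, and the factor $2$ cannot be lowered. In the next two theorems, the constants in $\Theta(\cdot)$ are absolute.

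\begin{theorem}\label{thm:w}
(i) For all $n\ge2$ and $k\ge1$, we have $P_k(n)=\Theta(c)$, where $c$ is the least positive integer with $\binom{c+k}{k}\ge\log n$.

(ii) Fix $\gamma>0$ such that $1/\gamma$ is not an integer, and let $k=\lceil(\log n)^\gamma\rceil$. Then $P_k(n)\to2\lceil1/\gamma\rceil-1$ as $n\to\infty$.
\end{theorem}

For $r\ge1$, put $\psi(r)=\int_0^1r^\theta\,d\theta$. Thus $\psi(r)=(r-1)/\ln r$ for $r>1$.

\begin{theorem}\label{thm:u}
Let $r=(\log n)^{1/k}$.

(i) For all $n\ge2$ and $k\ge1$, we have $U_k(n)=\Theta\big(r/\min\{k,1+\ln r\}\big)$.

(ii) If $n\to\infty$ and $k/\sqrt{\log\log n}\to\infty$, then $U_k(n)=(1+o(1))(2\psi(r)-1)$.
\end{theorem}

Both prices are nonincreasing in $k$, so the two parts (ii) give the least height that guarantees a fixed ratio $\rho>1$. For unweighted graphs it is $(1+o(1))\ln\log n/\ln r_\rho$, where $2\psi(r_\rho)-1=\rho$. For weighted graphs it is $(\log n)^{1/\lfloor(\rho+1)/2\rfloor+o(1)}$, provided that $\rho$ is not an odd integer.

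\section{Our height reduction algorithm}\label{sec:alg}

In this section, we turn an arbitrary cluster tree into one of height at most $k$. The compress operation of \cite{PZF} lowers a tree by deleting nodes. Our algorithm also splits clusters, according to the degrees of their vertices.

\subsection{Interval systems}

An \emph{$h$-level interval system} on $\{0,\dots,m\}$ is a sequence $I_0,\dots,I_h$ of partitions into intervals, called blocks. Each partition refines the next, $I_0$ consists of singletons, and $I_h$ has one block.

Let $j_i(t)$ be the number of blocks of $I_{i-1}$ that lie entirely to the right of $t$ and inside the $I_i$-block of $t$. The \emph{code} of $t$ is $j(t)=(j_h(t),\dots,j_1(t))$, and $|j(t)|$ is the sum of its entries. For $t\ge1$, the \emph{rank} of $t$ is the least $i$ such that $t-1$ and $t$ share a block of $I_i$, and $\pi(t)$ is the first element of that block.

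\begin{lemma}\label{lem:code}
Distinct elements have distinct codes, and for $1\le i\le h$,
\[\sum_{t\text{ of rank }i}(t-\pi(t))=\sum_{t=0}^m j_i(t).\]
\end{lemma}

\begin{proof}
Two elements that share a block of $I_i$ but not of $I_{i-1}$ differ in $j_i$. Both sides of the identity count the pairs $t'<t$ in a common block of $I_i$ such that $t$ begins a block of $I_{i-1}$.
\end{proof}

For $i=1$, the left side is the sum over all $t$ of the distance from $t$ to the first element of its $I_1$-block.

\subsection{The algorithm}

Fix integers $k\ge2$, $c\ge0$ and a real $\delta>0$. There are $N=\binom{c+k-1}{k-1}$ tuples $(j_{k-1},\dots,j_1)$ of nonnegative integers with sum at most $c$. Number them $0,\dots,N-1$ in decreasing lexicographic order, and let $I_i$ group the tuples that agree in $j_{k-1},\dots,j_{i+1}$. This is a $(k-1)$-level interval system in which each tuple is its own code. The $k-1$ entries and the slack $c-|j|$ play symmetric roles, so each entry has mean $c/k$.

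Identify $t$ with the real interval $[t,t+1)$, and repeat the system along $\mathbb R$ with period $N$. Choose $\theta$ uniformly from $[0,N)$ and apply the map $\xi\mapsto e^{\delta(\xi+\theta)}$. For $1\le i<k$, the images of the blocks of $I_i$ are the \emph{$i$-cells}. The only $k$-cell is $[0,\infty)$. For $y>0$, let $s_i(y)$ be the left end-point of the $i$-cell containing $y$.

For a nonempty $S\subseteq V$, put $y(S)=\log(\vol(V)/\vol(S))$, and let $y_v=y(\{v\})>0$. In this notation,
\begin{equation}\label{eq:y}
\ell_T(u,v)=\frac{y_u+y_v}{2}-y(u\vee v),\qquad \HH^{(1)}=\E_e\,\frac{y_u+y_v}{2}.
\end{equation}

\begin{algorithm}[h]
\caption{Height reduction}\label{alg}
\KwIn{a graph $G$, a cluster tree $T$, parameters $k,c,\delta$}
\KwOut{a cluster tree $T'$ of height at most $k$}
Choose $\theta$ and form the cells\;
\For{$i=1,\dots,k$}{
Put $u,v$ in the same part of $Q_i$ iff $s_i(y_u)=s_i(y_v)\le y(u\vee v)$, where $u\vee v$ is taken in $T$\;}
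\Return the tree given by the singletons and $Q_1,\dots,Q_k$\;
\end{algorithm}

The relation defining $Q_i$ is transitive, because $u\vee v'$ lies in the larger of $u\vee v$ and $v\vee v'$. The cells are nested, so $Q_i$ refines $Q_{i+1}$, and $Q_k=\{V\}$. The part $S$ of $Q_i$ containing $v$ lies in the largest node $\alpha\ni v$ of $T$ with $y(\alpha)\ge s_i(y_v)$. Hence $y(S)\ge s_i(y_v)$.

\begin{lemma}\label{lem:main}
Let $A=\frac{(k-2)c}{k}+\frac1{\delta N}$ and $B=\delta\left(\frac ck+\frac12\right)$. The output of Algorithm \ref{alg} satisfies
\begin{align}
\E_\theta\,\HH^{T'}&\le 2A\,\HH^T+B\,\HH^{(1)},\label{eq:a}\\
\E_\theta\,\HH^{T'}&\le(2\max\{A,1\}-1)\,\HH^T+2B\,\HH^{(1)}.\label{eq:b}
\end{align}
\end{lemma}

\begin{proof}
The preimage of a fixed $y>0$ is uniform modulo $N$. By Lemma \ref{lem:code}, its mean distance to the left end of its $I_1$-block is $c/k+1/2$. Therefore
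\begin{equation}\label{eq:res}
\E_\theta[y-s_1(y)]\le y\,\E_\theta\ln\frac{y}{s_1(y)}=By.
\end{equation}

Call the left end-points of $1$-cells \emph{marks}. The \emph{jump} of a mark $p$ is its distance to the left end-point of the smallest cell that has $p$ in its interior. The marks are the images of the sets $t+N\mathbb Z$, where $t=0$ or $t$ has rank at least $2$. For $t=0$ the jump is $p$. Otherwise it is $p(1-e^{-\delta(t-\pi(t))})\le p\delta(t-\pi(t))$. For each $t$, the expected density of the image of $t+N\mathbb Z$ at $p$ is $1/(\delta Np)$. By Lemma \ref{lem:code}, the numbers $t-\pi(t)$ over all ranks at least $2$ sum to $N(k-2)c/k$. So for $0\le z\le y$, the total jump $X(z,y)$ of the marks in $(z,y]$ satisfies
\begin{equation}\label{eq:jump}
\E_\theta\,X(z,y)\le A(y-z).
\end{equation}

Now fix an edge $(u,v)$ with $y_u\le y_v$, and let $z=y(u\vee v)$ in $T$. Let $i$ be least with $s:=s_i(y_v)\le z$. Since $s\le z\le y_u\le y_v$, the vertices $u$ and $v$ share a part of $Q_i$. Thus $\ell_{T'}(u,v)\le(y_u+y_v)/2-s$.

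For $1\le h<i$, the point $s_h(y_v)$ is a mark in $(z,y_v]$, and $s_h(y_v)-s_{h+1}(y_v)$ is either zero or the jump of that mark. The nonzero differences belong to distinct marks. Hence
\[s_1(y_u)-s\le s_1(y_v)-s\le X(z,y_v).\]
This gives the two bounds
\begin{align*}
\ell_{T'}(u,v)&\le\tfrac12(y_u-s_1(y_u))+\tfrac12(y_v-s_1(y_v))+X(z,y_v),\\
\ell_{T'}(u,v)&\le(y_v-s_1(y_v))+X(z,y_v)-\tfrac12(y_v-y_u).
\end{align*}
Apply (\ref{eq:res}) and (\ref{eq:jump}). As $y_v-z\le2\ell_T(u,v)$, the first bound has mean at most $B(y_u+y_v)/2+2A\ell_T(u,v)$. With $A'=\max\{A,1\}$, the second has mean at most
\[By_v+(A'-\tfrac12)(y_v-z)+\tfrac12(y_u-z)\le B(y_u+y_v)+(2A'-1)\ell_T(u,v).\]
Averaging over the edges proves the lemma.
\end{proof}

\subsection{Upper bounds in Theorems \ref{thm:ineq} and \ref{thm:w}}

The case $k=1$ is immediate, so let $k\ge2$. Take $T$ optimal and minimize (\ref{eq:a}) over $\delta$. For every integer $c\ge0$ we obtain
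\begin{equation}\label{eq:opt}
\frac{\HH^{(k)}}{\HH}\le\frac{2(k-2)c}{k}+2\sqrt{\frac{2\HH^{(1)}}{\HH}\cdot\frac{c/k+1/2}{N}}.
\end{equation}

For Theorem \ref{thm:ineq}, define $R>0$ by $R^k=k!\,\HH^{(1)}/(2\HH)$, and take $c=\lfloor R\rfloor$. The last term of (\ref{eq:opt}) equals
\[\frac4k\sqrt{\frac{R^k(c+k/2)}{(c+1)\cdots(c+k-1)}}.\]
It is at most $4R/k$, because $c+k/2\le c+k-1$ and the other $k-2$ factors of the denominator exceed $R$. So $\HH^{(k)}\le2R\,\HH$, and the $k$-th power of this is the claimed inequality.

For Theorem \ref{thm:w}(i), we have $\HH^{(1)}/\HH\le L\le\binom{c+k}{k}=N(1+c/k)$. So the last term of (\ref{eq:opt}) is at most $2\sqrt2(1+c/k)$, and $P_k(n)\le2c+3$.

For Theorem \ref{thm:w}(ii), take $c=\lceil1/\gamma\rceil$ and $\delta=(NL)^{-1/2}$. Since $c\gamma>1$ and $N\ge k^c/c!$, we have $L/N\to0$. Hence $A\to c$ and $BL\to0$, and (\ref{eq:b}) gives $P_k(n)\le2c-1+o(1)$.

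\section{Extremal graphs}\label{sec:lower}

In this section, one family of weighted trees supplies the lower bounds of Theorems \ref{thm:ineq} and \ref{thm:w} and a hard instance for HCSE.

\subsection{The construction}

Let $m\ge1$ and $\beta\ge2$ be integers, $b=2^\beta$, and $\tau\in\{0,\beta\}$. The graph $W(m,\beta,\tau)$ is built from the complete $b$-ary tree of depth $m$. Each edge between depths $t-1$ and $t$ has weight $b^{-t}$. If $\tau=\beta$, each vertex $x$ of depth $t$ also gets a pendant \emph{twin} $x'$, joined to it with weight $\tau b^{-t}$.

At each depth, the tree edges have total weight $1$ and the twin edges have total weight $\tau$. A tree vertex of depth $t$ has degree between $(1+\tau)b^{-t}$ and $(2+\tau)b^{-t}$. The graph has at most $4b^m\le2^{\beta(m+1)}$ vertices.

\begin{lemma}\label{lem:deep}
Any disjoint union of copies of $W(m,\beta,0)$ has $\HH\le\beta/2+\log(2m+2)$. If $\beta\ge\log(2m+2)$, then $\HH(W(m,\beta,\beta))\le3$.
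\end{lemma}

\begin{proof}
For each tree vertex $x$, form a cluster from $x$, its descendants and all their twins. If there are twins, also form the cluster $\{x,x'\}$. For $x$ of depth $t$, the first cluster has volume at most $(2m+2)(1+\tau)b^{-t}$. So each tree edge costs at most $\beta/2+\log(2m+2)$, which proves the first statement.

In the second statement, tree edges have probability at most $1/\beta$ and cost at most $3\beta/2$. Twin edges cost at most $\log(2\sqrt{1+1/\tau})\le3/2$.
\end{proof}

Now let $T$ be any cluster tree of height at most $k$, given by $Q_0,\dots,Q_k$. Let $x_0,\dots,x_m$ be a path from the root of the $b$-ary tree to a leaf. Define a $k$-level interval system whose $I_i$-blocks are the maximal intervals of indices whose vertices lie in one part of $Q_i$.

\begin{lemma}\label{lem:path}
For $1\le t\le m$, we have $\ell_T(x_{t-1},x_t)\ge\beta(t-\pi(t)-\frac12)-1$. Hence
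\[\sum_{t=1}^m\ell_T(x_{t-1},x_t)\ge\beta\sum_{t=0}^m|j(t)|-m\Big(\frac\beta2+1\Big).\]
If there are twins, then also $\sum_{t=0}^m\ell_T(x_t,x_t')\ge\beta\sum_{t=0}^mj_1(t)-(m+1)$.
\end{lemma}

\begin{proof}
The cluster $x_{t-1}\vee x_t$ contains $x_{\pi(t)}$, so its volume is at least $(1+\tau)b^{-\pi(t)}$. The geometric mean of the two degrees is at most $(2+\tau)b^{-t+1/2}$. This proves the first bound. Similarly, $x_t\vee x_t'$ contains the $Q_1$-part of $x_t$. So $\ell_T(x_t,x'_t)\ge\beta(t-f)-1$, where $f$ begins the $I_1$-block of $t$. Sum over $t$ and apply Lemma \ref{lem:code}.
\end{proof}

A uniformly random path meets each depth in a uniformly random vertex. Therefore, in any disjoint union of copies of $W(m,\beta,\tau)$,
\begin{equation}\label{eq:avg}
\HH^T=\frac{1}{m+\tau(m+1)}\,\E_{\text{path}}\Big[\sum_{t=1}^m\ell_T(x_{t-1},x_t)+\tau\sum_{t=0}^m\ell_T(x_t,x'_t)\Big],
\end{equation}
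where the second sum is absent for $\tau=0$.

\subsection{Lower bounds in Theorems \ref{thm:ineq} and \ref{thm:w}}

\begin{proof}[Proof that the constant in Theorem \ref{thm:ineq} is best possible]
Let $k\ge2$ and let $c$ be a large integer. Put $\Lambda=\binom{c-1+k}{k}$ and $m=\lceil\Lambda/\sqrt c\rceil$, and let $G$ consist of $b^\Lambda$ disjoint copies of $W(m,\beta,0)$.

Fix a tree of height at most $k$ and a path, and suppose that $I_{k-1}$ has $h$ blocks. The $h-1$ path edges between these blocks have LCA $V$. All degrees are at most $2$ and $\vol(V)=2mb^\Lambda$, so each of these edges costs at least $\beta\Lambda$.

Within one block $J$ of $I_{k-1}$, the truncated codes $j'(t)=(j_{k-1}(t),\dots,j_1(t))$ are distinct. Hence
\[\sum_{t\in J}(c-|j'(t)|)\le\sum_{j'\in\mathbb Z_{\ge0}^{k-1}}\max\{c-|j'|,0\}=\Lambda,\]
since the middle sum counts the $k$-tuples of sum at most $c-1$. Thus $\sum_t|j'(t)|\ge cm-h\Lambda$. Applying Lemmas \ref{lem:path} and \ref{lem:code} to the ranks below $k$, we see that the path costs at least
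\[\beta(cm-h\Lambda)-m(\beta/2+1)+(h-1)\beta\Lambda\ge m\beta(c-\sqrt c-\tfrac12)-m.\]
By (\ref{eq:avg}), $\HH^{(k)}\ge\beta(c-\sqrt c-\frac12)-1$. Counting vertices gives $\HH^{(1)}\le\beta(\Lambda+m+1)$. Together with Lemma \ref{lem:deep},
\[\liminf_{\beta\to\infty}\frac{(\HH^{(k)})^k}{\HH^{k-1}\HH^{(1)}}\ge\frac{2^{k-1}(c-\sqrt c-\frac12)^k}{\Lambda+m+1}.\]
As $c\to\infty$, we have $\Lambda\sim c^k/k!$ and $m=o(\Lambda)$, so the right side tends to $2^{k-1}k!$.

Finally, join the copies into one tree by edges of weight $\varepsilon\to0$. There are finitely many cluster trees, and each $\HH^T$ is continuous at $\varepsilon=0$. So the same constant is approached by weighted trees.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:w}(i)]
As $P_k(n)\ge1$, we may assume that $a=\lfloor(c-1)/24\rfloor$ is at least $8$. Put
\[K=\binom{a+k-1}{k-1},\qquad m=2K-1,\qquad\beta=2(a+k),\]
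and let $G=W(m,\beta,\beta)$. Since $\log(4K)\le a+k+1\le\beta$, Lemma \ref{lem:deep} gives $\HH\le3$.

To bound the size of $G$, split the following product at $i=2a$:
\[\binom{24a+k}{k}\Big/\binom{a+k}{k}=\prod_{i=a+1}^{24a}\Big(1+\frac ki\Big)\ge\Big(1+\frac k2\Big)\frac{24a+1}{2a+1}\ge4k.\]
Hence $\beta(m+1)=4k\binom{a+k}{k}\le\binom{c-1+k}{k}<L$, and $G$ has at most $n$ vertices.

Only $K$ codes have $j_1=0$ and $|j|\le a$. So on every path, at least half of the $m+1$ indices satisfy $|j(t)|+\beta j_1(t)>a$. By Lemma \ref{lem:path}, the bracket in (\ref{eq:avg}) is at least $\beta(m+1)(a/2-2)$. The denominator there is at most $2\beta(m+1)$. Therefore $\HH^{(k)}\ge a/4-1=\Omega(c)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:w}(ii)]
Let $c=\lceil1/\gamma\rceil$, $\beta=\lceil(\log L)^2\rceil$ and $m=\lfloor L/\beta\rfloor-1$. The graph $W(m,\beta,0)$ has at most $n$ vertices, and $\HH\le(1/2+o(1))\beta$ by Lemma \ref{lem:deep}. At most $(k+1)^{c-1}$ codes have sum below $c$, and this is $o(m)$ because $(c-1)\gamma<1$. Lemma \ref{lem:path} and (\ref{eq:avg}) now give $\HH^{(k)}\ge(c-1/2-o(1))\beta$. The ratio is at least $2c-1-o(1)$.
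\end{proof}

\subsection{A hard instance for HCSE}

The algorithm $k$-HCSE \cite[Algorithms 1--3]{PZF} starts from the $1$-level tree and performs at most $k-1$ rounds. Each round selects a level and processes every internal node $S$ on it. First, \emph{stretch} repeatedly merges two children $\alpha,\alpha'$ of $S$ until only two remain. It chooses the pair that reduces the structural entropy of $G$ the most. By (\ref{eq:edge}), this pair maximizes
\begin{equation}\label{eq:gain}
w(\alpha,\alpha')\log\frac{\vol(S)}{\vol(\alpha\cup\alpha')},
\end{equation}
where $w(\alpha,\alpha')$ is the weight between them. Then \emph{compress} deletes some of the new nodes. The next theorem holds however ties are broken, levels are selected and new nodes are deleted.

\begin{theorem}\label{thm:hcse}
For all large $n$, there is a weighted tree $G$ with at most $n$ vertices such that $\HH=O(\log\log n)$ and $\HH^{(2)}=O(\sqrt{\log n\log\log n})$, while for every $k\le\log n$ the output $T$ of $k$-HCSE has
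\[\HH^T\ge\tfrac12\log n-O(\log\log n).\]
\end{theorem}

\begin{proof}
Let $\beta=\lceil\log(2L^3)\rceil$, $m=\lfloor L/\beta\rfloor-1$, and $G=W(m,\beta,0)$ with root $x_0$. Lemma \ref{lem:deep} and Theorem \ref{thm:ineq} give the bounds on $\HH$ and $\HH^{(2)}$. Here $\vol(V)=2m$ and $d_{x_0}=1$. The degree bounds give $\HH^{(1)}\ge\beta m/2$, and $y(S)\le\beta m+\log(2m)\le L$ for every nonempty $S$.

Every node that the algorithm creates is connected in $G$. Indeed, if a connected $S$ has at least three children, then (\ref{eq:gain}) is positive exactly for the adjacent pairs, and such a pair exists. Since $G$ is a tree, two adjacent children are joined by exactly one edge.

Call a vertex \emph{covered} once it has belonged to a non-singleton node avoiding $x_0$. We bound the volume newly covered in one round. Processing a node that avoids $x_0$ covers nothing new, and the selected level has at most one node $S\ni x_0$. Consider the first merge in $S$, if any, that does not involve the current child $C\ni x_0$.

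Let $x$ be a vertex of least depth $t$ in $S\setminus C$, and let $\alpha$ be the child of $S$ containing it. The parent of $x$ in $G$ lies in $S$ by connectivity, and hence in $C$. So $w(C,\alpha)=b^{-t}$, whereas every edge inside $S\setminus C$ has weight at most $b^{-t-1}$. The greedy choice therefore implies
\[\log\frac{\vol(S)}{\vol(C\cup\alpha)}\le\frac Lb,\qquad\text{so}\qquad\vol\big(S\setminus(C\cup\alpha)\big)\le\frac Lb\vol(V).\]
The child $\alpha$ is either covered already or a single vertex of degree at most $2/b\le\vol(V)/b$. No vertex of $C$ is newly covered in this round. Thus the round covers at most a fraction $(L+1)/b\le L^{-2}$ of the volume, and all rounds together cover at most a fraction $1/L$.

An edge whose LCA in $T$ avoids $x_0$ has both ends covered, so such edges have probability at most $1/L$. Every other edge has $y(u\vee v)\le\log(2m)$. By (\ref{eq:y}), $\HH^T\ge\HH^{(1)}-\log(2m)-1$, which proves the theorem.
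\end{proof}

\section{Conclusions and future discussions}\label{sec:concl}

We have determined the worst-case cost of limiting the height of a cluster tree under structural entropy, up to absolute constants in general and asymptotically in several ranges. These bounds limit every algorithm that outputs $k$ levels. Theorem \ref{thm:hcse} shows that HCSE can be far from this limit.

Three questions remain. The first is the leading constant of $P_k(n)$ and $U_k(n)$ for fixed $k$. Theorem \ref{thm:ineq} does not settle it, since our extremal graphs for that theorem have large $\HH$. The second is the behavior of $P_k(n)$ at the steps of the staircase, where $1/\gamma$ is an integer. The third is the price of height for unweighted graphs of bounded degree, since the examples in Appendix \ref{app} use vertices of large degree.

\appendix

\section{Proof of Theorem \ref{thm:u}}\label{app}

Recall that $r=L^{1/k}$, and note that $\psi(r)=\Theta(r/(1+\ln r))$. We must prove three statements:
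\begin{itemize}
\item[(a)] $U_k(n)=\Theta(r/k)$ if $k\le1+\ln r$;
\item[(b)] $U_k(n)=\Theta(\psi(r))$ if $k>1+\ln r$;
\item[(c)] $U_k(n)=(1+o(1))(2\psi(r)-1)$ if $n\to\infty$ and $k^2/\ln L\to\infty$.
\end{itemize}
We use repeatedly that $\psi(r)\le\psi(\lambda r)\le\lambda\psi(r)$ for $\lambda\ge1$.

\subsection{Upper bounds}

Let $G$ be unweighted and $T$ optimal. For an edge $(u,v)$, write $\ell=\ell_T(u,v)$ and $x=\log\vol(u\vee v)\in[1,2L]$. The following Kraft-type inequality is where the absence of weights matters.

\begin{lemma}\label{lem:kraft}
For $0<\varepsilon\le1$, we have $\E_e\,2^{x-(2+\varepsilon)\ell}\le1/\varepsilon$. In particular, $\E_e\,x\le3\HH$.
\end{lemma}

\begin{proof}
Order the neighbors of $u$ so that $u\vee v_1\subseteq u\vee v_2\subseteq\cdots$. Then $\vol(u\vee v_j)\ge d_u+d_{v_1}+\dots+d_{v_j}$, and so
\[\sum_j\frac{d_{v_j}}{\vol(u\vee v_j)^{1+\varepsilon}}\le\int_{d_u}^\infty\frac{ds}{s^{1+\varepsilon}}=\frac{1}{\varepsilon d_u^{\varepsilon}}.\]
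Multiply by $d_u^{1+\varepsilon}/\vol(V)$ and sum over $u$. Each oriented edge has probability $1/\vol(V)$, so $d_u^{1+\varepsilon}d_v2^{-(1+\varepsilon)x}$ has mean at most $1/\varepsilon$. The geometric mean of this quantity over the two orientations is $2^{x-(2+\varepsilon)\ell}$, and the first statement follows by AM--GM. For the second, take $\varepsilon=1$ and apply Jensen's inequality.
\end{proof}

Choose at most $k-1$ real \emph{thresholds}, and add $2L$ as a further one. Each threshold $t$ partitions $V$ into the maximal nodes of $T$ of volume at most $2^t$ and the remaining singletons. These partitions are nested, and the one for $2L$ is $\{V\}$. So if $x^+$ denotes the least threshold that is at least $x$, then
\begin{equation}\label{eq:round}
\HH^{(k)}\le\HH+\E_e(x^+-x).
\end{equation}

\textbf{Case (a).} Let $\rho=12r/k$. Since $r\ge e^{k-1}$ and $(e/2)^k\ge1+k/3$, we have $\rho\ge2^k$. For $0\le j\le k$ define
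\[f_j(\theta)=\frac{2L\,\theta^j}{j!\,\rho^j}.\]
Then $f_{j-1}=\rho f_j'$. Also $f_{j+1}(2)\le f_j(1)$ for $j<k$, and $f_k(2)\le2(e/6)^k<1$.

Use the thresholds $f_0(\theta)=2L,f_1(\theta),\dots,f_{k-1}(\theta)$, with $\theta$ uniform in $[1,2]$. If $j$ is least with $f_j(\theta)<x$, then $1\le j\le k$ and $x^+\le f_{j-1}(\theta)$. Therefore
\[\E_\theta\,x^+\le\sum_{j=1}^k\int_1^2\rho f_j'(\theta)\mathbf 1[f_j(\theta)<x]\,d\theta=\rho\sum_{j=1}^k\big|[f_j(1),f_j(2)]\cap[0,x]\big|\le\rho x,\]
because these intervals have disjoint interiors. Now (\ref{eq:round}) and Lemma \ref{lem:kraft} give $\HH^{(k)}\le3\rho\,\HH$.

\textbf{Case (b).} For an integer $h\ge1$, put $R=(2L)^{1/h}$. Consider the $h$ thresholds $R^{i+\theta}$, $0\le i<h$, with $\theta$ uniform in $[0,1)$. Then $x^+$ is at most the least element of $R^{\mathbb Z+\theta}$ that is at least $x$. So
\begin{equation}\label{eq:geo}
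\E_\theta\,x^+\le\psi(R)\,x.
\end{equation}
Take $h=k-1>\ln r$. Then $R\le2r^{k/(k-1)}\le2er$, and $\HH^{(k)}\le6e\,\psi(r)\HH$.

\textbf{Case (c).} Fix $0<\varepsilon<1/2$. Choose a positive multiple $M$ of $\varepsilon$ such that $x\le\varepsilon^22^{\varepsilon x}$ for all $x>M$. Distinguishing whether or not $x-(2+\varepsilon)\ell\le\varepsilon x$, we get
\[x\,\mathbf 1[x>M]\le\frac{2+\varepsilon}{1-\varepsilon}\,\ell+\varepsilon^22^{x-(2+\varepsilon)\ell}.\]
By Lemma \ref{lem:kraft} and $\HH\ge1$, the left side has mean at most $(2+O(\varepsilon))\HH$.

Use the thresholds $\varepsilon,2\varepsilon,\dots,M$, together with $h=k-1-M/\varepsilon$ geometric ones as in Case (b). Then $\ln(R/r)=O_\varepsilon(1/k+(\ln L)/k^2)\to0$. For $x\le M$ we have $x^+-x\le\varepsilon$, and for $x>M$ we use (\ref{eq:geo}). So (\ref{eq:round}) gives
\[\HH^{(k)}/\HH\le1+\varepsilon+(2+O(\varepsilon))\big((1+o(1))\psi(r)-1\big).\]
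Letting $n\to\infty$ and then $\varepsilon\to0$ proves the upper bound in (c).

\subsection{Lower bounds}

The first construction gives the lower bound in (a).

\begin{lemma}\label{lem:pathhub}
For all $n\ge2$ and $k\ge1$, $U_k(n)=\Omega(r/k)$.
\end{lemma}

\begin{proof}
As $U_k(n)\ge1$, we may assume $q=\lfloor r/4\rfloor\ge2$. Take a path on the vertices $1,\dots,N$, where $N=2^{3q^k}$. For $1\le i<k$, an \emph{$i$-port} is a path vertex divisible by $q^i$ but not by $q^{i+1}$. Any $2q^i$ consecutive vertices include an $i$-port.

For each $1\le i<k$, cut the path into intervals of length $2^{3q^i}$. For each interval, add an \emph{$i$-hub} adjacent to all its $i$-ports. An $i$-hub has degree more than $2^{q^i}$, and each path vertex has at most one hub neighbor. There are at most $2N\le2^{4q^k}\le n$ vertices.

Form a cluster from each dyadic interval together with the hubs of the intervals it contains. For length $2^j$, its volume is at most $2^{j+2}$. The path edges then cost at most $\sum_{j\ge1}N2^{-j}(j+2)=4N$ in total. The edges at $i$-hubs cost at most $Nq^{-i}(3q^i+2)\le4N$ in total. Hence $\HH\le4kN/(N-1)\le5k$.

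\begin{claim}\label{clm}
If $1\le i<k$ and $\vol(S)\le2^{q^i}$, then $g_S\ge\vol(S)/(9q^i)$.
\end{claim}

\begin{proof}
The set $S$ contains no $i$-hub and does not contain the whole path. Suppose it has $p$ path vertices. A maximal run of $h$ of them sends at least $1+\lfloor h/(2q^i)\rfloor$ edges out of $S$, so $p\le2q^ig_S$. The path vertices of $S$ have volume at most $3p$, and its hubs have volume at most $p+g_S$. Thus $\vol(S)\le4p+g_S\le9q^ig_S$.
\end{proof}

Take any tree $T$ of height at most $k$. For a vertex $v$, let $S_i$ be its part in $Q_i$ and $t_i=\log\vol(S_i)$. Distributing each term of (\ref{eq:def}) over the vertices of its cluster gives
\[\HH^T=\sum_v\frac{d_v}{\vol(V)}\sum_{i=1}^k\frac{g_{S_{i-1}}}{\vol(S_{i-1})}(t_i-t_{i-1}).\]
Let $v$ be a path vertex, and let $i\ge1$ be least with $t_i>q^i$. It exists because $t_k\ge3q^k$. If $i=1$, the $i$-th inner term is at least $q-\log3\ge(q-1)/9$. If $i>1$, Claim \ref{clm} shows that it is at least $(q^i-q^{i-1})/(9q^{i-1})=(q-1)/9$. Path vertices carry at least half of the volume, so $\HH^{(k)}\ge(q-1)/18$.
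\end{proof}

In (b) we have $k>\ln r=(\ln L)/k$. So the next lemma gives the lower bounds in both (b) and (c). For bounded $n$, the lower bound in (b) follows from $U_k(n)\ge1$.

\begin{lemma}\label{lem:hub}
As $n\to\infty$, $U_k(n)\ge(1-o(1))(2\psi(r)-1)$, uniformly in $k\ge\sqrt{\ln L}$.
\end{lemma}

\begin{proof}
Let $p=\lceil\log L\rceil$ and $q=\lfloor L/2\rfloor$. Take $2^q$ \emph{base} vertices in a row, with no edges among them. For each integer $x\in[p,q]$ and each dyadic interval of length $2^x$, add $\mu_x=\lfloor L^3/x^2\rfloor$ hubs of \emph{scale} $x$, each adjacent to the whole interval. Every base vertex has degree $D=\sum_x\mu_x=(1+o(1))L^3/p$. For large $n$ there are at most $2^q(1+L^3)\le n$ vertices.

The hub of a random edge has scale $x$ with probability $\mu_x/D$. The mean scale is
\[\bar x=(1+o(1))\frac{L^3}{D}\ln\frac qp=(1+o(1))\,p\ln\frac qp,\]
so $\log D=o(\bar x)$. It follows that $\E_e\log\sqrt{d_ud_v}=(1/2+o(1))\bar x$. Form a cluster from each dyadic interval together with the hubs of the intervals it contains. For length $2^x$, its volume is at most $2D2^x$. Hence $\HH\le(1/2+o(1))\bar x$.

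Now take any tree of height at most $k$ and a base vertex $v$. Let $t_1\le\dots\le t_k$ be the logarithms of the volumes of the parts of $Q_1,\dots,Q_k$ containing $v$, so that $t_k\ge q$. For real $x\le q$, let $x^+$ be the least $t_i\ge x$. A hub of scale $x$ has degree $2^x$, so its LCA with $v$ has volume at least $2^{x^+}$. Since $x^+$ is nondecreasing and $p\to\infty$,
\[\sum_x\mu_xx^+\ge(1-o(1))L^3\int_p^q\frac{x^+}{x^2}\,dx.\]
Moving each $t_i$ to the nearest point of $[p,q]$ does not increase the integral. After doing so, set $t_0=p$ and $R=(q/p)^{1/k}$. The integral becomes
\[\sum_{i=1}^k\Big(\frac{t_i}{t_{i-1}}-1\Big)\ge k(R-1)=\psi(R)\ln\frac qp,\]
by AM--GM. Averaging over $v$ gives $\E_e\log\vol(u\vee v)\ge(1-o(1))\psi(R)\bar x$. Therefore $\HH^{(k)}/\HH\ge(1-o(1))(2\psi(R)-1)$. Finally, $1\le r/R\le(3p)^{1/k}\to1$ uniformly for $k\ge\sqrt{\ln L}$.
\end{proof}

Lemmas \ref{lem:pathhub} and \ref{lem:hub} match the three upper bounds, and Theorem \ref{thm:u} follows.

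\end{document}
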